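# On the Complexity of Finding a Diverse and Representative Committee when Voters Cast Few Distinct Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

A diverse and representative committee contains a quota from each candidate group and a quota of each voter population's own winners. The known hardness proofs for the second requirement use an unbounded number of different rankings. We ask how many are needed. Under $k$-Borda, two suffice: deciding whether such a committee exists is NP-complete with two distinct ballots, disjoint populations and no diversity constraints.

We then ask by how many seats a polynomial-time algorithm must miss the representation quotas, given $p$ populations, a fixed number $d\ge2$ of ballots and diversity quotas that must be kept. Our algorithms apply to every separable positional rule. Our lower bounds apply to $k$-Borda and assume P $\ne$ NP. With one candidate attribute, $O(p^{1/2-1/(2d)})$ seats suffice and the exponent is optimal. With two, no polynomial in $p$ suffices. With none, the exponent is strictly smaller for every $d$, and for two ballots $O(\min\{k,p\}^{1/8}\log p)$ seats suffice.

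## 1 Introduction

Constraints are a common way to make multiwinner elections fair. Diversity constraints reserve seats for groups of candidates (Bredereck et al. 2018; Celis et al. 2018). Representation constraints promise each predefined population of voters some members of the committee that it would elect on its own. Relia (2021) combined the two in the DiRe model. Relia (2022) studied its NP-hardness under separable positional rules and asked for realistic tractable settings.

The two kinds of constraint have different origins. A candidate group can be any set. A population's winners, however, are computed from votes, so the representation constraints can be complicated only if the votes are. The existing reductions create new rankings for every edge of a graph. At the other extreme is a country in which everybody copies the list of one of a few parties, and regions differ only in how their votes are split. Hence, we ask: *how many distinct ballots does it take to make representation hard, and how much does a small number of ballots help?*

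For $k$-Borda, two ballots already make the problem NP-hard, even when the preferences come from positions on a line. Few ballots do help with approximation, and the amount depends on the number $\mu$ of candidate attributes. The table gives the number of seats by which the representation quotas are missed.

| Setting ($d\ge 2$ fixed) | Achievable in polynomial time | NP-hard for $k$-Borda |
|---|---|---|
| $\mu=0$, $d=2$ | $O(\min\{k,p\}^{1/8}\log p)$ | $0$ |
| $\mu=0$, $d\ge3$ | $O(\min\{k,p\}^{\beta_d}\log p)$, with $\beta_d<\frac12-\frac1{2d}$ | $p^{\frac12-\frac1{2(d-1)}-\varepsilon}$ |
| $\mu=1$ | $O(p^{\frac12-\frac1{2d}})$ | $p^{\frac12-\frac1{2d}-\varepsilon}$ |
| $\mu\ge2$ | | $p^a$ for every constant $a$ |

The algorithms work for every separable positional rule and for overlapping populations. They keep the committee size and all diversity quotas, and they lose no score. The hardness results need only one voter attribute.

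Hence, unless P = NP, the cases $\mu=0$, $\mu=1$ and $\mu\ge2$ are polynomially separated for every fixed $d\ge2$. The first separation comes from a rounding theorem for points in $\mathbb R^d$. It shows that *lower* bounds on *upper* halfspaces can be preserved with a polynomially smaller error than the discrepancy of halfspaces. We do not determine the optimal exponent for $\mu=0$.

## 2 Related Work

### 2.1 Multiwinner Elections, Constraints, and Complexity

Under separable rules, diversity constraints alone are tractable for two candidate attributes and NP-hard for three (Bredereck et al. 2018; Celis et al. 2018). Representation constraints are NP-hard with one voter attribute (Relia 2021, 2022). Restricting preferences often removes hardness. For instance, the Chamberlin–Courant rule is tractable on single-peaked profiles (Betzler, Slinko, and Uhlmann 2013).

### 2.2 Geometry and Rounding

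With $d$ ballots, the populations' winners are cut out by halfspaces in $\mathbb R^d$. When all quotas equal one, we obtain a hitting set problem close to the rank-regret representative problem. That problem is NP-hard in three dimensions (Asudeh et al. 2019) and polynomial in two (Xiao and Li 2022), as is hitting half-planes in general (see Liu and Wang 2025). For arbitrary quotas, Chekuri, Clarkson, and Har-Peled (2012) approximate the size of a geometric multicover. We keep the size fixed.

The discrepancy of halfspaces on $h$ points is $\Theta(h^{1/2-1/(2d)})$ in the worst case (Alexander 1990; Matoušek 1995). Our rounding for $\mu=0$ uses an exponential potential (Raghavan 1988) and pairs up points that few reweighted halfspaces separate (Chazelle and Welzl 1989; Matoušek, Welzl, and Wernisch 1993). The added idea is to push the fractional points onto a common level first, where bounds for the $k$-set problem apply. Our rounding for $\mu=1$ is the bitwise method of Lovász, Spencer, and Vesztergombi (1986). Our gap reduction adapts the amplification of Charikar, Newman, and Nikolov (2011).

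Overall, the closest work is that of Relia (2021, 2022). Relative to it, we (i) reduce the number of ballots needed for hardness under $k$-Borda to the minimum possible, (ii) give additive guarantees for all positional rules with few ballots, and (iii) measure the effect of each of the first two candidate attributes.

## 3 Preliminaries and Notation

**Multiwinner Elections.** There are $m$ candidates $C$, $n$ voters $V$ who rank them, and a committee size $k$. A *ballot* is a ranking cast by at least one voter. There are at most $d$ ballots, where $d$ is a constant on which $O(\cdot)$ may depend. For a vector $x$, we write $x(U)=\sum_{c\in U}x_c$.

**Multiwinner Voting Rules.** A separable positional rule $\mathtt f$ is given by integers $s_1\ge\dots\ge s_m$. Each voter gives $s_i$ points to the candidate in position $i$. The score of a committee is the total that its members receive. The $k$-Borda rule has $s_i=m-i$. Ties follow a fixed priority order.

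**Candidate Groups.** Each of $\mu$ attributes partitions $C$ into groups. Group $G$ has an integer quota $l_G\ge0$. A committee $W$ of size $k$ is *diverse* if $|W\cap G|\ge l_G$ for every $G$.

**Voter Populations.** Each of $\pi$ attributes partitions $V$ into populations, $p\ge2$ in total. Population $P$ has an integer quota $l_P\ge0$. Its winning committee $W_P$ consists of the $k$ candidates who receive the most points from $P$.

**Definition 1.** A diverse committee $W$ has *shortfall at most $\Delta$* if $|W\cap W_P|\ge l_P-\Delta$ for every $P$. It is a *DiRe committee* if this holds with $\Delta=0$.

Shortfall $\Delta$ is *achievable* if a deterministic polynomial-time algorithm does one of two things on each instance. Either it correctly reports that no DiRe committee exists, or it returns a committee of shortfall at most $\Delta$ that scores at least as much as every DiRe committee. Shortfall $\Delta$ is *NP-hard* if it is NP-hard to distinguish instances that have a DiRe committee from instances with no committee of shortfall at most $\Delta$.

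**Upper Halfspaces.** We identify a point $c=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ with the function $g_c(t)=b+\langle a,t\rangle$. A *test* $(t,y)$ defines the *upper halfspace* $\{c:g_c(t)>y\}$. Its *margin* at $c$ is $|g_c(t)-y|$. We write $\tau$ for the first coordinate of $t$, and $\mathbf e_i$ for the unit vectors.

In every election, the candidates can be placed in $\mathbb R^d$ so that each $W_P$, and each top segment of the overall score order, is cut out by an upper halfspace. To see this, let $u_i(c)$ be the score of $c$ on ballot $i$ plus a tiny term encoding its priority. A set of voters that casts the ballots in proportions $w_1,\dots,w_d$ orders the candidates by $u_d+\sum_{i<d}w_i(u_i-u_d)$.

## 4 Classification of Complexity

We first dispose of the easy cases. They show that hardness with few ballots depends on the rule.

**Theorem 1.** *If $\mu\le1$, and either $d=1$ or the scoring vector of $\mathtt f$ takes a bounded number of values, then shortfall $0$ is achievable.*

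*Proof.* If $d=1$, all $W_P$ coincide. Otherwise, classify the candidates by their scores on the $d$ ballots. There are $O(1)$ classes, and $W_P$ is determined by the weak order that $P$ induces on them. In both cases there are $O(1)$ distinct sets $W_P$. Now scan the candidates group by group with a dynamic program. Its state records the number chosen in total, in the current group, and in each distinct $W_P$. ∎

All our reductions pass through one construction. A *system* consists of a list $X$ of points in $\mathbb R^d$ (repetitions allowed), upper halfspaces $H_1,\dots,H_r$, and integers $\kappa,\lambda_1,\dots,\lambda_r\in[0,|X|]$. A *solution* is a set $S\subseteq X$ with $|S|=\kappa$ and $|S\cap H_j|\ge\lambda_j$ for all $j$. A family of systems is *tame* if its data are rational, their absolute values are polynomially bounded, and all margins are at least inverse polynomial.

**Lemma 1.** *Let $d\ge2$. From a tame system one can construct in polynomial time a $k$-Borda instance with $d$ ballots, $\mu=0$, $\pi=1$, $p=r+2$, $X\subseteq C$ and $k\le(r+1)|X|$ such that:*

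1. *every solution equals $W\cap X$ for some DiRe committee $W$;*
2. *if $W$ has shortfall at most $\Delta$, then $S=W\cap X$ satisfies $\big||S|-\kappa\big|\le\Delta$ and $|S\cap H_j|\ge\lambda_j-3\Delta$ for all $j$.*

*All populations have the same size, and no $W_P$ depends on tie-breaking. For $d=2$, the voters and candidates can be placed on a line so that every voter ranks by distance.*

*Proof.* **PART I: Construction**

**Tests:** Round all data to multiples of $1/\Lambda$ for a large polynomial $\Lambda$. Multiply each $a_c,t_j$ by $\Lambda$ and each $b_c,y_j$ by $\Lambda^2$. The data are now integers, and no membership has changed.

Next, multiply each $b_c,t_j,y_j$ by an integer larger than $r(1+\max_c|a_{c,1}|)$, and add $j\mathbf e_1$ to $t_j$. Memberships are again unchanged, and the first coordinates $\tau_j$ are distinct. Renumber so that $\tau_1<\dots<\tau_r$.

Add a test $0$ at $(\tau_1-1)\mathbf e_1$ that contains all of $X$, and a test $-1$ at $(\tau_1-2)\mathbf e_1$ that contains none of $X$, both with integer heights and positive margins.

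**Candidates:** Fix an integer $K>\max_j|y_j|$. The function $\mathrm{up}_j(t)=K(2\tau-2\tau_j+1)$ belongs to test $i$ exactly when $i\ge j$. Its negative $\mathrm{down}_j$ belongs to test $i$ exactly when $i<j$.

Let $X'$ consist of $|X|$ copies of $\mathrm{down}_0$. Let $n_j=|X\cap H_j|$ for $j\ge0$. For each $j\ge1$, if $n_j>n_{j-1}$, put $n_j-n_{j-1}$ copies of $\mathrm{down}_j$ into a set $F$. Otherwise, put $n_{j-1}-n_j$ copies of $\mathrm{up}_j$ into a set $R$. Let $A=X\cup X'\cup F\cup R$ and $M=|A|$.

**Committee Size:** Set $k=|F|+|X|$. Every test contains exactly $k$ members of $A$. Test $-1$ contains $F\cup X'$, and test $0$ contains $F\cup X$.

**Voters and Preferences:** Number $A$ by $\iota(c)\in\{0,\dots,M-1\}$, and put
$$\hat g_c(t)=\Lambda' g_c(t)+\iota(c)(M\tau+1),$$
where $\Lambda'$ is a polynomially large multiple of $M$. At each $t_j$, the $k$ highest functions are still the members of test $j$. The values $\hat g_c$ are distinct modulo $M$ at every integer point, and the coefficients of $\tau$ are distinct.

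For a large polynomial integer $T$, let $z_i=T\mathbf e_i$ for $i<d$, and let $z_d=-T(1,\dots,1)$. Fix an integer $L>\max_{c,i}|\hat g_c(z_i)|$. Add ordered sets $D_1,\dots,D_d$ of $6L$ dummy candidates each.

Ballot $i$ puts $c\in A$ in position $L-\hat g_c(z_i)$. It fills the rest of its first $M+6L$ positions with $D_i$, in order. It then lists the other dummy sets, each in order.

**Voter Populations:** Let $\sigma_j$ be the sum of the coordinates of $t_j$. Population $P_j$ has $T-\sigma_j+d\,t_{j,i}$ voters with ballot $i<d$, and $T-\sigma_j$ voters with ballot $d$. It has $dT$ voters, and the mean of their points $z_i$ is $t_j$. For large $T$, each ballot is cast by a positive fraction of $P_j$ that is at most $2/3$.

**Representation Constraints:** Writing $W_j$ for $W_{P_j}$, set $l_{-1}=k-\kappa$, $l_0=|F|+\kappa$, and $l_j=|W_j\cap F|+\lambda_j$ for $j\ge1$.

**PART II: Proof of Correctness**

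In $P_j$, the mean position of $c\in A$ is $L-\hat g_c(t_j)<2L$. A dummy lies beyond position $6L$ for at least a third of the voters, so its mean position exceeds $2L$. Hence, $W_j$ is the set of members of test $j$, without ties at the cutoff.

For (1), add to $S$ all of $F$ and any $|X|-\kappa$ members of $X'$.

For (2), constraint $0$ gives $|S|\ge\kappa-\Delta$. Constraint $-1$ gives $|S|\le\kappa+\Delta$. Their sum is
$$|W\cap F|+|W\cap(F\cup X\cup X')|\ge|F|+k-2\Delta.$$
So $W$ has at most $2\Delta$ members outside $F\cup X\cup X'$. Since $W_j$ avoids $X'$ for $j\ge1$, constraint $j$ gives $|S\cap H_j|\ge\lambda_j-3\Delta$.

Finally, let $d=2$. For large $T$, both ballots order $A$ by slope, in opposite directions. Put the two kinds of voter at $0$ and $M+1$, and put $A$ at $1,\dots,M$ in the order of ballot 1. Put $D_1$ in $(-M-1,0)$ so that its distances from $0$ interleave with those of $A$ as on ballot 1. Put $D_2$ in $(M+1,2M+2)$ in the same way for ballot 2. ∎

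We can also add candidate attributes to this instance. Partition $X$ into groups whose quotas sum to $\kappa$, and give the group $C\setminus X$ the quota $k-\kappa$. Every diverse committee then meets all these quotas with equality. Statement (1) holds for solutions that meet the group quotas, and (2) is unaffected.

### 4.1 No Candidate Attribute

**Theorem 2.** *If $\mu=0$, $\pi=1$, $d=2$, and $\mathtt f$ is $k$-Borda, then deciding whether a DiRe committee exists is NP-complete. This holds even when the populations have equal size and the profile is one-dimensional Euclidean.*

*Proof.* Membership in NP is clear. We reduce from vertex cover, on a graph with vertices $1,\dots,N$ and bound $k_0\le N$. By Lemma 1 with $\Delta=0$, it suffices to build a tame system. We draw functions as lines and tests as points in the $(t,y)$-plane. A line belongs to a test if it passes above that point.

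**PART I: Construction**

**Base Lines:** Vertex $u$ has the line $\ell_u(t)=ut$. All these lines pass through the test $O=(0,0)$. For each edge $e$ and each endpoint $u$ of $e$, choose a test $Q_{u,e}$ on $\ell_u$. Let $\ell_e$ be the line through the two tests of $e$.

Choose these tests one at a time, at distinct positive integer abscissae, subject to two conditions:

- three tests are collinear only along a vertex line;
- all vertex and edge lines have different slopes.

Each line through two earlier tests, other than $\ell_u$, excludes at most one position on $\ell_u$. So does each slope already in use. Hence, polynomially bounded abscissae suffice. Let $J$ be the number of base lines.

**Candidates:** Replace each base line $\ell$ by the pair $\ell^\pm(t)=\ell(t)\pm\delta(t-\theta_\ell)$. For a vertex line, $\theta_\ell=1/2$. For an edge line, $\theta_\ell$ is midway between its two tests. Take $\delta$ inverse polynomial and so small that the slopes of different pairs do not interleave, and that both lines of a pair pass on the same side of every test not on $\ell$.

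Among the tests on $\ell_u$, the line $\ell_u^+$ passes above exactly the $Q_{u,e}$, and $\ell_u^-$ passes above only $O$. Each of $\ell_e^\pm$ passes above a different one of the two tests of $e$.

**Constraints:** Set $\kappa=J$. For $1\le j<J$, add a test far to the right that contains exactly the $j$ pairs of greatest slope, with demand $j$. Add a test far to the left that contains exactly the other pairs, with demand $J-j$.

Let $b(Q)$ be the number of base lines strictly above a test $Q$. The demand at $Q_{u,e}$ is $b(Q_{u,e})+1$. The demand at $O$ is $b(O)+N-k_0$. The system is tame.

**PART II: Proof of Correctness**

($\Leftarrow$) The far tests force a solution to contain exactly one line of every pair. Let $U$ be the set of vertices $u$ for which $\ell_u^+$ is chosen. The demand at $O$ says that $|U|\le k_0$. The demand at $Q_{u,e}$ says that $u\in U$ or the chosen line of $e$ passes above $Q_{u,e}$. That line serves only one endpoint, so $U$ is a vertex cover.

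($\Rightarrow$) Given a cover $U$ of size at most $k_0$, choose $\ell_u^+$ for $u\in U$ and $\ell_u^-$ otherwise. For each edge, choose the line that serves its endpoint outside $U$, or either line if there is no such endpoint. All demands are met. ∎

We now turn to algorithms. In an arrangement of non-vertical hyperplanes, the *level* of a point is the number of hyperplanes strictly below it. We use the following known bound.

**Fact 1.** *For every $d\ge2$ there is $\gamma_d\in(0,1)$ such that, in an arrangement of $N$ hyperplanes in general position in $\mathbb R^d$, any $w$ consecutive levels contain $O(N^{d-\gamma_d}w^{\gamma_d})$ vertices. One may take $\gamma_2=2/3$.*

The planar case is due to Dey (1998); see also Andrzejak et al. (1998). The general case is the $k$-set argument of Alon et al. (1992) and Živaljević and Vrećica (1992), summed over $w$ levels (see Matoušek 2002, Sections 9.2 and 11.3).

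We recall that argument. Dually, the vertices are $\alpha\binom Nd$ simplices spanned by $N$ points. By the second selection lemma, some vertical line meets $\Omega(\alpha^sN^d)$ of them, where $s=s(d)>1$. By the Lovász lemma, it meets $O(N^{d-1})$ from each level. Hence, $\alpha=O((w/N)^{1/s})$.

Put $D=d-\gamma_d>1$ and
$$\beta_d=\frac12-\frac1{2D}<\frac12-\frac1{2d}.$$
In particular, $\beta_2=1/8$.

Given a probability distribution on finitely many upper halfspaces, let $\mathrm{depth}(c)$ be the probability of containing $c$. Let $\mathrm{dist}(c,c')$ be the probability of containing exactly one of $c,c'$.

**Lemma 2.** *Among any $i\ge2$ points whose depths differ by at most $1/i$, some two have distance $O(i^{-1/D})$.*

*Proof.* Let $\rho$ be the least distance. We may assume that $\rho\ge1/i$ and that no point lies on a boundary. Replace the boundaries by $N$ slightly perturbed copies in general position, in proportion to their probabilities, and let $N\to\infty$. Each point has level $N\,\mathrm{depth}(c)+o(N)$. Any two points are separated by at least $\rho N-o(N)$ hyperplanes.

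Let $w=\lfloor\rho N/(4d)\rfloor$. Take a generic line through a point $c$. One of its two rays meets at least half of the hyperplanes. Walk along that ray to any of the first $w$ of them. Repeat inside that hyperplane, and continue until a vertex is reached.

This gives $w^d$ walks. A vertex ends at most $d!$ of them, one for each order of its hyperplanes. So we reach at least $w^d/d!$ vertices, each by a path that meets at most $dw$ hyperplanes.

No vertex is reached from two of our points, since they are separated by more than $2dw$ hyperplanes. All the vertices reached lie within $2dw+N/i+o(N)\le2\rho N$ consecutive levels. Fact 1 gives $iw^d=O(N^d\rho^{\gamma_d})$, that is, $i=O(\rho^{-D})$. ∎

**Lemma 3 (one-sided rounding).** *Let $X\subset\mathbb R^d$ be finite, where $d\ge2$, and let $H_1,\dots,H_r$ be upper halfspaces. Let $x\in[0,1]^X$ be rational, with integer sum $\kappa$ and $h$ fractional coordinates. Put $\nu=\min\{\kappa,h\}$. In polynomial time one can find a set $S$ of size $\kappa$ that agrees with the integral coordinates of $x$ and satisfies*
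$$|S\cap H_j|\ge x(H_j)-O\big(\nu^{\beta_d}\log(r+1)\big)\quad\text{for all }j.$$

*Proof.* Discard the integral coordinates. The others have an integer sum of at most $\nu$, and we may assume $\nu\ge1$. Add a halfspace $H_0\supseteq X$, and choose a rational $\eta\in[\nu^{-\beta_d}/2,\nu^{-\beta_d}]$.

We maintain a vector $z$, initially $x$, and the potential
$$\Phi=\sum_{j=0}^r\exp\big(\eta\,(x(H_j)-z(H_j))\big)\ge1.$$
Depth and distance refer to the distribution proportional to the current terms of $\Phi$. Since $e^u\le1+u+u^2$ for $|u|\le1$, moving mass $\delta\le1$ from $c'$ to $c$ multiplies $\Phi$ by at most
$$1-\eta\delta\,\big(\mathrm{depth}(c)-\mathrm{depth}(c')\big)+\eta^2\delta^2\,\mathrm{dist}(c,c').\tag{1}$$

A coordinate is frozen once it becomes integral. While $i>0$ coordinates are live, we have $i\ge2$, and we take one of two steps.

*Push.* Suppose that two live points satisfy $\mathrm{depth}(c)-\mathrm{depth}(c')>1/h$. Move $\delta=\min\{1/(2h),\,1-z_c,\,z_{c'}\}$ from $c'$ to $c$. By (1), $\Phi$ decreases. Either a coordinate freezes, or $\Phi$ is multiplied by at most $1-\eta/(4h^2)$.

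*Merge.* Otherwise, consider the $\lfloor i/2\rfloor+1$ live coordinates of smallest value. Each is at most $2\nu/i$. Their depths differ by at most $1/h$, so by Lemma 2 the closest two have distance $O(i^{-1/D})$. Name them so that $\mathrm{depth}(c)\ge\mathrm{depth}(c')$, and move $\delta=\min\{1-z_c,\,z_{c'}\}$. A coordinate freezes. By (1), $\ln\Phi$ grows by
$$O\big(\eta^2\min\{1,\nu/i\}^2\,i^{-1/D}\big).$$

There is at most one merge for each $i$. So the total growth of $\ln\Phi$ is $O(\eta^2\nu^{1-1/D})=O(1)$, and $\Phi=O(r+1)$ throughout. As $\Phi\ge1$, there are only polynomially many pushes. At the end, $z$ is the indicator of a set $S$ with $x(H_j)-|S\cap H_j|\le\eta^{-1}\ln\Phi$.

The algorithm may replace the distribution by a rational one within total variation $1/(10h)$. This changes only the constants. ∎

For example, any $2h$ points in the plane have a subset of size $h$ that contains half of the points in every upper half-plane, less $O(h^{1/8}\log(2h))$. If errors in both directions are counted, order $h^{1/4}$ is unavoidable (Alexander 1990).

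**Theorem 3.** *If $\mu=0$, $\pi\ge1$, $d\ge2$, and $\mathtt f$ is any separable positional rule, then shortfall $O(\min\{k,p\}^{\beta_d}\log p)$ is achievable.*

*Proof.* Maximize the score over $x\in[0,1]^C$ subject to $x(C)=k$ and $x(W_P)\ge l_P$ for all $P$. If this linear program is infeasible, no DiRe committee exists. Otherwise, take an optimal vertex $x$. It has at most $p+1$ fractional coordinates.

Apply Lemma 3 to the sets $W_P$ and the top segments of the overall score order. Those segments have at most $p+2$ distinct intersections with the fractional coordinates, so we need only $r=O(p)$ halfspaces. We obtain a committee $S$ whose deficit on all these sets is at most an integer $\Delta=O(\min\{k,p\}^{\beta_d}\log p)$.

Now repeat the following $\Delta$ times: if the best non-member ranks above the worst member, swap them. A swap never lowers $|S\cap U|$ for a top segment $U$. It raises this number whenever it is below $\min\{|U|,k\}$. So at the end $|S\cap U|\ge x(U)$ for every top segment. By summation by parts, $S$ scores at least as much as $x$. Each swap costs a population at most one seat, so the shortfall is at most $2\Delta$. ∎

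### 4.2 One Candidate Attribute

Diversity quotas obstruct the push step, since mass can no longer move freely between groups. We fall back on two-sided rounding and then show that this loss is necessary.

**Fact 2.** *Suppose that a set system on $h$ elements induces $O(i^d)$ subsets on any $i$ elements, where $d\ge2$. Then it has a $\pm1$ colouring whose sum on every set is $O(h^{1/2-1/(2d)})$ in absolute value.*

This is due to Matoušek (1995). His proof runs in deterministic polynomial time when its partial colouring step is carried out by the algorithm of Levy, Ramadas, and Rothvoss (2017).

**Theorem 4.** *If $\mu=1$, $\pi\ge1$, $d\ge2$, and $\mathtt f$ is any separable positional rule, then shortfall $O(p^{1/2-1/(2d)})$ is achievable.*

*Proof.* Add the constraints $x(G)\ge l_G$ to the linear program above. Let an optimal vertex $x$ have $h$ fractional coordinates. A tight group that contains one of them contains at least two. So $h\le p+1+h/2$, that is, $h\le2p+2$.

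Choose $L$ with $2^L\ge h$. Round each coordinate to an adjacent multiple of $2^{-L}$ so that the size and diversity constraints still hold and the score does not fall. This can be done by linear programming, because these constraints are laminar and hence totally unimodular. Each $x(W_P)$ changes by at most one.

For $j=L,\dots,1$, consider the coordinates for which $2^jx_c$ is odd. Their number is even and at most $h$. Pair them within groups as far as possible, and pair the leftovers arbitrarily.

For each $P$, form the set of pairs whose first member is in $W_P$, and the set of pairs whose second member is in $W_P$. Halfspaces induce $O(i^d)$ subsets on $i$ points, so Fact 2 gives a colouring $\chi$ of the pairs. Add $2^{-j}\chi$ to the first members and subtract it from the second members. Use $-\chi$ instead if the score would fall.

All coordinates are now multiples of $2^{1-j}$ in $[0,1]$. Only a group with a leftover changes its sum. Such a group had $x(G)\ge l_G+2^{-j}$, so its quota survives. The total change in each $x(W_P)$ is $\sum_j2^{-j}O(h^{1/2-1/(2d)})$. ∎

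For the lower bound, we need a short explicit list of halfspaces that detects every large vector. The first half of the next proof is a Fourier version of Alexander's (1990) bound. The second half is a greedy version of the Kaczmarz iteration (Strohmer and Vershynin 2009).

**Lemma 4.** *Let $\Gamma=\{1,\dots,q\}^d$ and $B=q^d$, where $q,d\ge2$. In time polynomial in $q$, one can compute $O(B\log q)$ tests with $t\in[0,1]^{d-1}$, $|y|\le2dq$ and inverse polynomial margins, whose intersections $h_i$ with $\Gamma$ satisfy*
$$\max_i|\varphi(h_i)|=\Omega\big(\|\varphi\|_2/\sqrt{q\log q}\big)\quad\text{for all }\varphi\in\mathbb R^\Gamma.$$

*Proof.* In this proof, $\pi$ is the usual constant. Consider the slab $\sigma=\{c\in\Gamma:y<g_c(t)\le y+1/4\}$. It has at most $L=q^{d-1}$ points. Let
$$\hat\varphi(\xi,\theta)=\sum_{(a,b)\in\Gamma}\varphi(a,b)\,e^{-2\pi \mathrm i(\langle\xi,a\rangle+\theta b)}.$$
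As a function of $y$, the sum $\varphi(\sigma)$ has a Fourier transform of modulus $|\hat\varphi(\theta t,\theta)|\cdot|\sin(\pi\theta/4)/(\pi\theta)|$. The second factor is at least $1/(2\pi)$ on $[1,2]$. By Plancherel's theorem, the substitution $\xi=\theta t$, and Parseval's identity,
$$\int_{[0,1]^{d-1}}\!\int_{\mathbb R}\varphi(\sigma)^2\,dy\,dt\ \ge\ \frac{2^{1-d}}{4\pi^2}\int_1^2\!\int_{[0,1]^{d-1}}|\hat\varphi(\xi,\theta)|^2\,d\xi\,d\theta\ =\ \frac{2^{1-d}}{4\pi^2}\|\varphi\|_2^2.$$

The slab is empty unless $y\in[0,dq]$. So a uniformly random choice of $t$ and $y$ in these ranges gives $\mathbb E\,\varphi(\sigma)^2=\Omega(\|\varphi\|_2^2/q)$.

Rounding $t$ and $y$ to multiples of $1/K$ changes $\sigma$ with probability $O(B/K)$. Also, $\varphi(\sigma)^2\le B\|\varphi\|_2^2$. Hence, if $K$ is a large constant multiple of $4B^2q$, the same bound holds for a distribution on polynomially many slabs.

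Identify slabs with their indicator vectors. For every vector $u$,
$$\|(I-\sigma\sigma^\top/L)u\|_2^2\le\|u\|_2^2-\langle\sigma,u\rangle^2/L.\tag{2}$$
Let $M_0=I$ and $M_j=(I-\sigma_j\sigma_j^\top/L)M_{j-1}$, where $\sigma_j$ is the rounded slab that minimizes the Frobenius norm $\|M_j\|_F$. Averaging (2) shows that each step multiplies $\|M_j\|_F^2$ by $1-\Omega(1/B)$. After $T=O(B\log q)$ steps, $\|M_T\|_F\le1/2$. Therefore,
$$\tfrac12\|\varphi\|_2^2\le\langle\varphi,\varphi-M_T\varphi\rangle=\frac1L\sum_j\langle\sigma_j,\varphi\rangle\langle\sigma_j,M_{j-1}\varphi\rangle\le\Big(\frac1L\sum_j\varphi(\sigma_j)^2\Big)^{1/2}\|\varphi\|_2.$$
The last step uses Cauchy–Schwarz and telescopes (2). So some slab has $\varphi(\sigma_j)^2\ge L\|\varphi\|_2^2/(4T)$.

Each slab is the difference of two upper halfspaces. Output both, with their heights raised by $1/(2K)$ to create a margin. ∎

**Theorem 5.** *Fix $d\ge2$ and $\varepsilon>0$. If $\pi=1$ and $\mathtt f$ is $k$-Borda, then shortfall $p^{1/2-1/(2d)-\varepsilon}$ is NP-hard in each of the following cases:*

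*(a) $\mu=1$, with $d$ ballots;*

*(b) $\mu=0$, with $d+1$ ballots.*

*Proof.* We reduce from 2-2 set splitting, which is NP-complete (Schaefer 1978). We are given a family $\mathcal Q$ of 4-element subsets of $\{1,\dots,N\}$. The question is whether some $0/1$ assignment has exactly two ones in each set.

**PART I: Construction**

Apply Lemma 4 with an even $q$, chosen below. Make one copy of every test for each set in $\mathcal Q$. Shift the first coordinates slightly, without changing the intersections with $\Gamma$, so that they are distinct, lie in $[0,3/2]$, and have inverse polynomial gaps and margins. Number the copies $s=1,\dots,\bar s$ by increasing $\tau_s$. Copy $s$ has test $(t_s,y_s)$, subset $h_s\subseteq\Gamma$ and set $Q_s\in\mathcal Q$.

Let $M=10dq$ and $\psi(v)=4Nv-v^2$. Let $\omega$ be a sufficiently small inverse polynomial.

**Candidates:** The list $X$ has two kinds of point.

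- For each variable $v$, *block* $v$ consists of the functions $g_c+vM$ for $c\in\Gamma$.
- For each $s$ and each $u\in Q_s$, *cluster* $Z_{s,u}$ consists of $B$ copies of
$$y_s+uM+\frac{M}{\psi'(u)}\Big(\frac{\tau-\tau_s}{\omega}-\psi(u)+\frac12\Big).$$

These last functions are very steep. At the tests below that are not associated with $s$, the cluster $Z_{s,u}$ is included exactly when $\tau>\tau_s$.

**Tests and Targets:** Put $\tau_0=-1$ and $\tau_{\bar s+1}=2$.

- For $0\le s\le\bar s$, test $L_s$ is at $\frac12(\tau_s+\tau_{s+1})\mathbf e_1$, with height $(N+1)M$. It contains exactly the clusters of index at most $s$. Its target is $2\sum_{s'\le s}|h_{s'}|$.
- For $0\le v\le N$, test $U_v$ is at $-\mathbf e_1$, with height $(v+\frac12)M$. It contains exactly the blocks $v'>v$. Its target is $(N-v)B/2$.
- For $v\in Q_s$, test $(s,v)$ is at $t_s+\omega\psi(v)\mathbf e_1$, with height $y_s+vM$. Its target is $|h_s|$ plus the targets of $L_{s-1}$ and $U_v$.

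At test $(s,v)$, cluster $Z_{s,u}$ exceeds the height by $\frac{M}{\psi'(u)}\big(\frac12-(v-u)^2\big)$. This is positive only for $u=v$. Hence, test $(s,v)$ is the disjoint union of $L_{s-1}$, $U_v$, $Z_{s,v}$, and the copy of $h_s$ in block $v$.

Let $\kappa_0$ be the sum of the targets of $L_{\bar s}$ and $U_0$. All the data are tame.

**PART II: Proof of Correctness**

**Claim.** *If $\mathcal Q$ can be split, some $S\subseteq X$ of size $\kappa_0$ meets every target exactly. Otherwise, every $S\subseteq X$ misses some target by $\Omega\big(\sqrt{B/(|\mathcal Q|\,q\log q)}\big)$.*

Write $x_v\in\{0,1\}^\Gamma$ for the indicator of $S$ in block $v$, and let $z_{s,v}=|S\cap Z_{s,v}|$.

($\Rightarrow$) Let $(x_v(c))_v$ be a splitting assignment for half of the points $c\in\Gamma$, and its complement for the other half. Every block then contributes $B/2$. Take $z_{s,v}=|h_s|-x_v(h_s)$. Then $\sum_{v\in Q_s}z_{s,v}=2|h_s|$, and all targets are met.

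($\Leftarrow$) Suppose that $\mathcal Q$ cannot be split and that all targets are met within $\Delta'$. Subtracting tests gives
$$\big|x_v(h_s)+z_{s,v}-|h_s|\big|\le3\Delta',\qquad\Big|\sum_{v\in Q_s}z_{s,v}-2|h_s|\Big|\le2\Delta'.$$
For $Q\in\mathcal Q$, put $\varphi_Q=\sum_{v\in Q}x_v-2$. It follows that $|\varphi_Q(h_i)|\le14\Delta'$ for all $Q$ and $i$. For each $c\in\Gamma$, some $\varphi_Q(c)$ is a nonzero integer. So some $Q$ has $\|\varphi_Q\|_2^2\ge B/|\mathcal Q|$, and Lemma 4 proves the claim.

It remains to express the targets by lower bounds. Let test $H_j=(t_j,y_j)$ have target $b_j$.

*Case (a).* Replace each $c\in X$ by two points $c^\pm$ with functions $g_c(t\mp\Theta\mathbf e_1)\pm\Xi\tau$. Replace test $j$ by the two tests
$$\big(t_j\pm\Theta\mathbf e_1,\ y_j+\Xi(\Theta\pm\tau_j)\big).$$
Take $\Theta\ge1+2\max_j|\tau_j|$, and then take $\Xi$ polynomially large. The test with sign $\pm$ contains exactly the points $c^\pm$ with $c\in H_j$.

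Give the two tests the demands $b_j$ and $|X\cap H_j|-b_j$, and set $\kappa=|X|$. Apply Lemma 1, and make each pair $\{c^+,c^-\}$ a group with quota one. A set $S$ meeting all targets yields a DiRe committee, by taking $c^+$ for $c\in S$ and $c^-$ otherwise. Conversely, if $W$ has shortfall at most $\Delta$, then $\{c:c^+\in W\}$ meets every target within $3\Delta$.

*Case (b).* Put $X$ in a horizontal hyperplane of $\mathbb R^{d+1}$. Both $H_j$ and its complement are then cut out by upper halfspaces. Give them the demands $b_j$ and $\kappa_0-b_j$, set $\kappa=\kappa_0$, and apply Lemma 1. A set meeting all targets with size $\kappa_0$ yields a DiRe committee. A committee of shortfall at most $\Delta$ meets every target within $4\Delta$.

In both cases, $p=O(|\mathcal Q|B\log q+N)$, and $\sqrt{B/q}=B^{1/2-1/(2d)}$. Take $q$ of order $(N+|\mathcal Q|)^a$ for a large constant $a=a(d,\varepsilon)$. On all large instances, the gap in the claim then exceeds $4p^{1/2-1/(2d)-\varepsilon}$. ∎

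### 4.3 Two or More Candidate Attributes

**Theorem 6.** *If $\mu\ge2$, $\pi=1$, $d=2$, and $\mathtt f$ is $k$-Borda, then shortfall $p^a$ is NP-hard for every constant $a$. So is shortfall $k^{1-\varepsilon}$ for every fixed $\varepsilon>0$.*

*Proof.* Take the system of Theorem 2. Replace each line $\ell^\pm$ by $B\ge2$ copies $\ell^\pm_i$, indexed modulo $B$. Multiply $\kappa$ and all demands by $B$, and apply Lemma 1.

The first attribute has the groups $\{\ell_i^+,\ell_i^-\}$. The second has the groups $\{\ell_i^-,\ell_{i+1}^+\}$. Each of these groups has quota one, and both attributes also have the group $C\setminus X$ with quota $k-\kappa$. Further attributes have zero quotas.

A diverse committee contains exactly one member of each two-element group. So, for each $\ell$, it contains all copies of one of $\ell^\pm$ and none of the other. A vertex cover of size at most $k_0$ still yields a DiRe committee. If there is no such cover, some demand is missed by at least $B$, and the shortfall is at least $B/3$.

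Finally, $p$ does not depend on $B$, and $k\le2pJB$. A large enough polynomial $B$ gives both statements. ∎

## 5 Conclusion

Under $k$-Borda, a two-party electorate already makes representation NP-hard. A bounded number of ballots instead helps with approximation, and how much it helps depends on the diversity constraints. Unless P = NP, each of the first two candidate attributes makes the best achievable shortfall polynomially worse.

The main open question is the optimal exponent for $\mu=0$. We have placed it between $\frac12-\frac1{2(d-1)}$ and $\frac12-\frac1{2(d-\gamma_d)}$, so progress on Fact 1 narrows the gap directly. For instance, a recent preprint (arXiv:2612.48367) gives $\gamma_3>1/2$, which puts the exponent for three ballots in $[1/4,\,3/10)$. The two bounds would meet if Fact 1 held for every $\gamma_d<1$. It also remains to classify the scoring rules that lie between those of Theorem 1 and $k$-Borda.
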